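\documentclass{llncs}
\usepackage{amssymb,amsmath,stmaryrd}
\usepackage[all]{xy}
\usepackage[margin=4cm]{geometry}

\newcommand{\BP}{\mathbf{P}}
\newcommand{\Act}{\mathbf{\Sigma}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Kh}{\mathcal{K}h}
\newcommand{\SKh}{\mathbb{SKH}}
\newcommand{\LKh}{\mathbf{L_{Kh}}}
\newcommand{\ax}[1]{\ensuremath{\mathtt{#1}}}
\newcommand{\lr}[1]{\langle #1\rangle}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\newcommand{\rel}[1]{\xrightarrow{#1}}
\newcommand{\kh}{\rightsquigarrow}
\renewcommand{\phi}{\varphi}

\title{A Short Completeness Proof for the Logic of Knowing How}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Yanjing Wang's theorem that the system
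$\SKh$ for ``knowing how'' is sound and strongly complete over labelled
transition systems. We change the transitions of the canonical model: an action
whose precondition fails is no longer blocked, and may lead to any state. No plan
can then get stuck, so the completeness proof needs no analysis of strong
executability, and rests on computing the effect of a single action. The same proof
gives completeness for serial models. Each model carries its own set of actions, as
Wang's canonical model does. For a countable language, we also show that any fixed
set of at least two actions will do.
\end{abstract}

\section{Introduction}

\subsection{Background: plans that cannot fail}

Epistemic logic in the tradition of Hintikka \cite{Hin62} is about knowing that
something is the case. Wang \cite{Wang15,Wang18} proposed a counterpart for knowing
how to bring something about. Its only modality is $\Kh(\psi,\phi)$, which holds in
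a labelled transition system when one sequence of actions takes every $\psi$-state
to $\phi$-states only. The sequence has to be \emph{strongly executable}: however
its first steps turn out, the next step must be possible. The main theorem of
\cite{Wang15} is that a small system $\SKh$, whose characteristic axiom says that
plans compose, is sound and strongly complete for this semantics. Our aim is a
simpler proof of that theorem.

\subsection{Earlier proofs}

The canonical model of \cite{Wang15} is built around a maximal consistent set
$\Gamma$. For each $\Kh(\alpha,\beta)\in\Gamma$ it has an action that links all
$\alpha$-states to all $\beta$-states and is blocked elsewhere. The difficulty is to
show that sequences of these actions witness nothing beyond what $\Gamma$ asserts.
This is done by following a strongly executable plan through the model, with an
inductive claim in two parts and separate treatments of empty plans, preconditions
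and goals. The argument draws on several derived theorems of $\SKh$ and four
auxiliary propositions.

Li and Wang \cite{LW17} extend this method to plans with intermediate constraints.
Areces et al.\ \cite{ACCFS23,ABCCDF26} use the same blocked actions to study
satisfiability. In \cite{ABCCDF26} they prove NP-completeness by a translation into
$\mathbb{S}5$, and observe that strong executability plays no role in
satisfiability. This is close in spirit to what we do, although the correctness
proof of their translation still follows strongly executable plans through the
model, and it concerns single formulas, not derivability from sets. Xun Wang
\cite{XWang19} shows that the logic stays the same if the steps of a plan may be
skipped.\footnote{Our comparisons are with the arguments in
\cite{Wang15,LW17,ACCFS23,ABCCDF26}. We have not examined the proofs in
\cite{Wang18,XWang19}, and we claim no priority for the transition relation used
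below.}

\subsection{Basic ideas behind the proof}

A plan can fail in two ways: it can get stuck, or it can end in the wrong place.
We build a model in which only the second can happen.

\begin{example}
In both models below $\Kh(p,\neg p)$ is true and $\Kh(\top,\neg p)$ is false.
$$
\xymatrix{ s:p \ar[r]^{a} & t:\neg p }
\qquad\qquad
\xymatrix{ s:p \ar@/^/[r]^{a} & t:\neg p \ar@/^/[l]^{a} \ar@(ur,dr)^{a} }
$$
On the left, $a$ is of no use at $t$ because it is blocked. On the right, it is of
no use at $t$ because anything may come of it.
\end{example}

We follow the model on the right. The action for $\Kh(\alpha,\beta)$ leads from
$\alpha$-states to all $\beta$-states, and from the other states to \emph{all}
states. Every plan is then strongly executable everywhere. Moreover, one application
of this action to a set of states has just three possible results: no states, the
$\beta$-states, or all states. Each result is defined by a formula, so the outcome
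of a whole plan can be tracked by a single formula.

Some ingredients are borrowed:
\begin{itemize}
\item The states and the action labels of our model are those of \cite{Wang15}. We
describe the states as one usually describes the successors of a point in a
canonical model \cite[Chapter 4]{BRV01}.
\item Allowing arbitrary behaviour when a precondition fails is familiar from
program specification (cf.\ \cite{Mor88}). Tracking a program by a formula for its
strongest postcondition goes back to Cook \cite{Cook78}.
\end{itemize}

The next section recalls the logic and proves the theorem, using only Lindenbaum's
lemma and the elementary properties of maximal consistent sets. The last section
sums up.

\section{The logic}

The language, the semantics and the proof system are due to Wang \cite{Wang15}.

\begin{definition}
The formulas of $\LKh$ over a set $\BP$ of proposition letters are given by
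$$\phi ::= \top \mid p \mid \neg\phi \mid (\phi\land\phi) \mid \Kh(\phi,\phi)
\qquad (p\in\BP).$$
The connectives $\bot,\lor,\to$ are defined as usual, and $\U\phi$ stands for
$\Kh(\neg\phi,\bot)$.
\end{definition}

\begin{definition}
A \emph{model} $\M=(\St,\Act,\R,\V)$ has a non-empty set $\St$ of states, a
non-empty set $\Act$ of actions, a relation $\rel{a}$ on $\St$ assigned by $\R$ to
each $a\in\Act$, and a valuation $\V:\St\to2^{\BP}$.\footnote{In \cite{Wang15} the
definition of a model starts from a countable set of actions, but the canonical
model brings its own. Proposition~\ref{prop.fixed} and Remark~\ref{rem.fixed} deal
with the reading on which $\Act$ is fixed in advance.}
For $\sigma=a_1\dots a_n\in\Act^*$, the relation $\rel{\sigma}$ is the composite of
$\rel{a_1},\dots,\rel{a_n}$, which is the identity for the empty sequence
$\epsilon$. For $X\subseteq\St$ let
$$\sigma(X)=\{t\mid s\rel{\sigma}t\text{ for some }s\in X\}.$$
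The sequence $\sigma$ is \emph{strongly executable} at $s$ if, for each $k<n$, every
state reached from $s$ by $a_1\dots a_k$ has an $a_{k+1}$-successor. It is a
\emph{plan from $X$ to $Y$} if it is strongly executable at every state of $X$ and
$\sigma(X)\subseteq Y$.
\end{definition}

\begin{definition}[Semantics]
Write $\sem{\phi}$ for $\{s\mid \M,s\vDash\phi\}$. The Boolean clauses are the usual
ones, $\M,s\vDash p$ iff $p\in\V(s)$, and
$$\M,s\vDash\Kh(\psi,\phi)\iff\text{there is a plan from }\sem{\psi}
\text{ to }\sem{\phi}.$$
\end{definition}

A model is \emph{serial} if every state has an $a$-successor for every action $a$.
In a serial model every sequence is strongly executable at every state, so the last
clause becomes
\begin{equation}\label{eq.serial}
\M,s\vDash\Kh(\psi,\phi)\iff
\sigma(\sem{\psi})\subseteq\sem{\phi}\text{ for some }\sigma\in\Act^*.
\end{equation}

\begin{center}
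\begin{tabular}{l@{\quad}l@{\qquad}l@{\quad}l}
\multicolumn{4}{c}{System $\SKh$}\\[2pt]
\multicolumn{2}{l}{\textbf{Axioms}}&\multicolumn{2}{l}{\textbf{Rules}}\\
\ax{TAUT}& propositional tautologies
  &\ax{MP}& from $\phi$, $\phi\to\psi$ infer $\psi$\\
\ax{DISTU}& $\U p\land\U(p\to q)\to\U q$
  &\ax{NECU}& from $\phi$ infer $\U\phi$\\
\ax{COMPKh}& $\Kh(p,r)\land\Kh(r,q)\to\Kh(p,q)$
  &\ax{SUB}& uniform substitution\\
\ax{EMP}& $\U(p\to q)\to\Kh(p,q)$\\
\ax{TU}& $\U p\to p$\\
\ax{4KU}& $\Kh(p,q)\to\U\Kh(p,q)$\\
\ax{5KU}& $\neg\Kh(p,q)\to\U\neg\Kh(p,q)$
\end{tabular}
\end{center}

In view of \ax{SUB} we use the axioms as schemata. As usual, $\Phi\vdash\phi$ means
that $\phi_1\to(\dots\to(\phi_n\to\phi))$ is a theorem for some
$\phi_1,\dots,\phi_n\in\Phi$ with $n\geq0$. Likewise $\Phi\vDash\phi$ means that, in
every model, $\phi$ is true at each state where all of $\Phi$ is true.

\begin{proposition}[Soundness]\label{prop.sound}
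If $\Phi\vdash\phi$ then $\Phi\vDash\phi$.
\end{proposition}
\begin{proof}
It is enough to show that theorems are valid. A sequence that is strongly executable
at $s$ leads from $s$ to some state, so there is a plan from $X$ to $\emptyset$ only
if $X=\emptyset$, and in that case $\epsilon$ is one. Thus $\U\phi$ is true iff
$\sem{\phi}=\St$. This takes care of \ax{DISTU}, \ax{TU} and \ax{NECU}, and also of
\ax{4KU} and \ax{5KU}, since the clause for $\Kh$ does not mention $s$. The plan
$\epsilon$ validates \ax{EMP}.

For \ax{COMPKh}, let $\sigma$ be a plan from $X$ to $Y$ and $\eta$ a plan from $Y$ to
$Z$. A run of $\sigma\eta$ from $X$ cannot get stuck during $\sigma$. It then lies in
$Y$, so it cannot get stuck during $\eta$, and it ends in $Z$. Hence $\sigma\eta$ is
a plan from $X$ to $Z$.

Finally, \ax{TAUT} and \ax{MP} are clear, and \ax{SUB} preserves validity because
substituting $\psi$ for $p$ has the same effect as revaluing $p$ to be true exactly
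on $\sem{\psi}$.\qed
\end{proof}

We turn to completeness. Fix a maximal consistent set $\Gamma$ and put
$T=\{\theta\mid\U\theta\in\Gamma\}$. Let $\St^c$ consist of the maximal consistent
sets that include $T$, and write
$$|\phi|=\{\Delta\in\St^c\mid\phi\in\Delta\},\qquad\qquad
\psi\kh\phi\ \text{ for }\ \Kh(\psi,\phi)\in\Gamma.$$
By \ax{TU} we have $\Gamma\in\St^c$, and by \ax{COMPKh} the relation $\kh$ is
transitive.

\begin{proposition}\label{prop.basic}
For all formulas $\psi,\phi$ and all $\Delta\in\St^c$:
\begin{enumerate}
\item[(a)] $\Kh(\psi,\phi)\in\Delta$ iff $\psi\kh\phi$;
\item[(b)] if $|\psi|\subseteq|\phi|$ then $\psi\kh\phi$;
\item[(c)] if $\psi\kh\phi$ and $|\phi|=\emptyset$ then $|\psi|=\emptyset$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Whichever of $\Kh(\psi,\phi)$ and its negation lies in $\Gamma$ also lies in
$T\subseteq\Delta$, by \ax{4KU} or \ax{5KU}.

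(b) No maximal consistent set includes $T\cup\{\psi,\neg\phi\}$, so
$T\vdash\psi\to\phi$ by Lindenbaum's lemma. Now $T$ contains all theorems
(\ax{NECU}) and is closed under modus ponens (\ax{DISTU}). Hence
$\U(\psi\to\phi)\in\Gamma$, and \ax{EMP} applies.

(c) By (b) we have $\neg\neg\psi\kh\psi\kh\phi\kh\bot$. So $\Gamma$ contains
$\Kh(\neg\neg\psi,\bot)$, which is $\U\neg\psi$. Thus $\neg\psi\in T$.\qed
\end{proof}

\begin{definition}
The \emph{canonical model} $\M^c$ has the states $\St^c$, the valuation
$\V^c(\Delta)=\Delta\cap\BP$, and one action $\lr{\alpha,\beta}$ for each pair of
formulas with $\alpha\kh\beta$, where
$$\Delta\rel{\lr{\alpha,\beta}}\Theta\quad\iff\quad
\alpha\in\Delta\text{ implies }\beta\in\Theta.$$
\end{definition}

There is at least one action, as $\top\kh\top$ by (b). The model is serial: a state
outside $|\alpha|$ has every state as an $\lr{\alpha,\beta}$-successor, and if there
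is a state in $|\alpha|$ then $|\beta|\neq\emptyset$ by (c). The next proposition is
all we need to know about sequences of actions.

\begin{proposition}\label{prop.image}
For every formula $\psi$ and every sequence $\sigma$ of actions of $\M^c$, there is
a formula $\chi$ with $\sigma(|\psi|)=|\chi|$ and $\psi\kh\chi$.
\end{proposition}
\begin{proof}
For $\sigma=\epsilon$ take $\chi=\psi$ and use (b). Suppose that $\chi$ works for
$\sigma$, and append an action $a=\lr{\alpha,\beta}$. The new image is $a(|\chi|)$.
We read it off the definition of $a$, and get the last column from (b):
$$
\begin{array}{l@{\qquad}l@{\qquad}l}
\text{if }|\chi|=\emptyset,
  &\text{then }a(|\chi|)=|\bot|&\text{and }\chi\kh\bot;\\[2pt]
\text{if }\emptyset\neq|\chi|\subseteq|\alpha|,
  &\text{then }a(|\chi|)=|\beta|&\text{and }\chi\kh\alpha\kh\beta;\\[2pt]
\text{if }|\chi|\not\subseteq|\alpha|,
  &\text{then }a(|\chi|)=|\top|&\text{and }\chi\kh\top.
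\end{array}
$$
By transitivity, $\bot$, $\beta$ or $\top$ respectively works for $\sigma a$.\qed
\end{proof}

\begin{lemma}[Truth lemma]
In $\M^c$ we have $\sem{\theta}=|\theta|$ for every formula $\theta$.
\end{lemma}
\begin{proof}
We use induction on $\theta$. Letters and Boolean connectives are immediate, so let
$\theta=\Kh(\psi,\phi)$. By (\ref{eq.serial}), (a) and the induction hypothesis, we
have to show that
$$\psi\kh\phi\quad\iff\quad\sigma(|\psi|)\subseteq|\phi|\text{ for some }\sigma.$$
From left to right, take the single action $\lr{\psi,\phi}$. From right to left,
Proposition~\ref{prop.image} gives $\chi$ with $\psi\kh\chi$ and
$|\chi|\subseteq|\phi|$, so $\psi\kh\chi\kh\phi$ by (b).\qed
\end{proof}

\begin{theorem}\label{thm.main}
$\Phi\vdash\phi$ iff $\Phi\vDash\phi$, that is, $\SKh$ is sound and strongly complete
for the class of all models. If $\Phi\nvdash\phi$, there is even a serial
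countermodel, with countably many actions when $\BP$ is countable.
\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop.sound}. If $\Phi\nvdash\phi$, extend
$\Phi\cup\{\neg\phi\}$ to a maximal consistent set $\Gamma$. By the truth lemma,
$\Phi$ is true and $\phi$ is false at the state $\Gamma$ of the serial model $\M^c$,
whose actions are pairs of formulas.\qed
\end{proof}

This completes the proof of Wang's theorem. As a supplement, suppose that $\BP$ is
countable and that one wants to fix $\Act$ in advance. For a countably infinite
$\Act$ it is enough to rename the actions of $\M^c$. A self-synchronizing code
covers finite sets as well.

\begin{proposition}\label{prop.fixed}
Let $\BP$ be countable and let $\Act$ have at least two elements. Then $\SKh$ is
sound and strongly complete for the models whose set of actions is $\Act$.
\end{proposition}
\begin{proof}
Take a serial countermodel $\M$ from Theorem~\ref{thm.main}, with states $\St$ and
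actions $c_0,c_1,\dots$. Choose distinct $a,b\in\Act$ and code $c_i$ by
$w_i=aa(ba)^ibb$. In a code word, $aa$ occurs only at the start and $bb$ only at the
end. Hence a word ends with at most one code word, and no word $uv$ ends with a code
word if $v$ is a non-empty proper prefix of one.

Let $\M'$ have the states $\St\times\Act^*$, with $(s,u)$ valued like $s$. For
$x\in\Act$, the $x$-successors of $(s,u)$ are the states $(t,ux)$ with
$s\rel{c_i}t$ if $ux$ ends with $w_i$; if $ux$ ends with no code word, the only one
is $(s,ux)$. This model is serial. Running $\sigma$ from $(s,u)$ performs, on the
first coordinate, a sequence of actions of $\M$ that depends only on $u$ and
$\sigma$. For $\sigma=w_{i_1}\dots w_{i_n}$ this sequence is $c_{i_1}\dots c_{i_n}$,
whatever $u$ is. So $\M'$ has a plan from $X\times\Act^*$ to $Y\times\Act^*$ iff
$\M$ has one from $X$ to $Y$: take $u=\epsilon$ in one direction, and encode the plan
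in the other. By induction on formulas, $(s,u)$ and $s$ satisfy the same
formulas.\qed
\end{proof}

\begin{remark}\label{rem.fixed}
Neither assumption can be dropped. The formula
$\Kh(\top,p)\land\Kh(\top,\neg p)$ has a model with two actions, so it is
consistent. It has no model with one action, since plans $a^m$ and $a^n$ for its
conjuncts would make $a^{m+n}$ a plan from $\St$ to $\emptyset$. Next, the set of all
$\Kh(\top,p)$ and all $\U\neg(p\land q)$, for distinct $p,q\in\BP$, has a model with
one state and one constant action for each letter. Distinct letters need distinct
plans, so for uncountable $\BP$ it has no model with countably many actions.
\end{remark}

\section{Conclusions and future work}

We have reproved the soundness and strong completeness of $\SKh$. The proof is
simpler than the original in the following respects:
\begin{itemize}
\item The canonical model is serial, so the completeness argument never has to ask
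whether a partly executed plan can continue.
\item The analysis of plans is one computation about one action
(Proposition~\ref{prop.image}). It holds for all sequences, successful or not, and
leaves the truth lemma with no case distinctions for $\Kh$.
\item No derived theorems about $\Kh$ and no replacement rule have to be prepared.
The axioms are applied directly, and after Proposition~\ref{prop.basic} we use only
its three clauses and the transitivity of $\kh$.
\end{itemize}

The proof also gives a little more: $\SKh$ is strongly complete for any notion of a
successful plan that agrees with (\ref{eq.serial}) on serial models, although
soundness has to be checked for each such notion. It would be interesting to know
whether unblocking the actions also shortens the much longer proof for intermediate
constraints in \cite{LW17}. Remark~\ref{rem.fixed} raises a further question, namely
how to axiomatize knowing how for an agent who has only one action.

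\end{document}
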